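\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Learning Control Lyapunov Functions from Counterexamples and Randomly Erroneous Demonstrations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many queries are needed to learn a control Lyapunov function for a control affine system from an exact \emph{verifier} and a \emph{demonstrator}. Consider a template with $r$ coefficients, a search box of volume radius $\Delta$ and a ball of solutions of radius $\delta$, and put $T=r\ln(2\Delta/\delta)$. Ravanbakhsh and Sankaranarayanan proved a bound of $O(rT)$ iterations, with success guaranteed when no demonstration is wrong. We allow independent random demonstrations. At every state and for every solution in the ball, their error probability must be at least $\epsilon$ below the halfspace depth of their distribution. With $m$ inputs, any error probability up to $1/(m+1)-\epsilon$ qualifies. Our learner finds a control Lyapunov function with $O(T)$ iterations and $O(mT/\epsilon^2)$ demonstrations in expectation. For a fixed input set, large $r$, $\delta\le r^{-4}$ and plants accessed through queries, both counts are optimal up to constant factors, and error probabilities above the depth force $e^{\Omega(T)}$ queries. These bounds count queries rather than arithmetic operations.
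\end{abstract}

\section{Introduction}

We give a scheme for learning control Lyapunov functions (CLFs) from a demonstrator that is wrong with constant probability. A CLF certifies that a nonlinear system can be stabilized and supplies a feedback law~\cite{artstein}, but the search for one is a nonconvex problem.

Ravanbakhsh and Sankaranarayanan~\cite{rs17} remove the nonconvexity with a demonstrator. A \textsc{Learner} proposes a candidate, a \textsc{Verifier} returns a state where it fails, and the \textsc{Demonstrator} names a control input for that state. Requiring decrease under this input is a linear cut on the $r$ unknown coefficients. Their termination theorem shows that a learner which proposes the center of the maximum volume inscribed ellipsoid stops within
\begin{equation}\label{eq:old}
\frac{r\ln(\Delta/\delta)}{-\ln(1-1/r)}=O\big(r^2\ln(\Delta/\delta)\big)
\end{equation}
iterations. Here $\Delta$ measures the search space and $\delta$ the robustness of the solution. For error-free demonstrations, classical cutting-plane theory already lowers this to $O(r\ln(\Delta/\delta))$~\cite{grunbaum,khachiyan}.

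However, one wrong demonstration can remove every solution. Erroneous demonstrations are left for future work in~\cite{rs17} and are excluded in the journal version~\cite{rs19}. In this article we determine how much independent random error can be tolerated, and what it costs.

\subsection{Illustrative Example: An Unreliable Controller}

The \textsc{Tora} benchmark of~\cite{rs17} has one input $u\in[-1.5,1.5]$. Imagine a state at which the desired CLF decreases exactly when $u<0$. Let the demonstrator return a value in $[-0.1,0)$ with probability $0.9$, and $1.5$ otherwise. At this error rate, a run of $53$ demonstrations, as tabulated in~\cite{rs17}, is error-free with probability below $0.4\%$. Averaging repeated answers does not help, since their mean is positive. Their median is a good input.

With two inputs, suppose the answer is uniform on the vertices of a triangle, exactly one of which is bad. The demonstrator is right two times out of three, yet its answers do not reveal which vertex to avoid.

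\paragraph{Contributions} Let $T=r\ln(2\Delta/\delta)$, and assume an exact verifier and independent demonstrations.
\begin{enumerate}
\item Suppose that, on a ball of solutions, the error probability is at least $\epsilon$ below the halfspace depth of the demonstrations. Then $O(T)$ iterations and $O(mT/\epsilon^2)$ demonstrations suffice in expectation (Theorem~\ref{thm:main}). For fixed $m$ and $\epsilon$, this is the order of the best bound for an error-free demonstrator. Making every cut reliable would cost an extra factor $\log T$. Our learner instead lets some wrong cuts through and limits their total effect.
\item For a fixed input set, large $r$, $\delta\le r^{-4}$ and query access to the plant, both counts are optimal. Above the depth, $e^{\Omega(T)}$ queries are needed (Theorem~\ref{thm:lower}).
\item At error probability $1/(m+1)$, no polynomial-time learner exists even for explicitly given polynomial plants, unless $\mathsf{NP}=\mathsf{RP}$ (Theorem~\ref{thm:np}).
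\end{enumerate}
We do not claim that the learner of Theorem~\ref{thm:main} runs in polynomial time. Theorem~\ref{thm:mve} gives a computationally simple alternative that pays the logarithmic factor.

\section{Background}

The plant is
\[
\dot x=f(x,u)=f_0(x)+\sum_{i=1}^m f_i(x)u_i ,
\]
with smooth $f_i$. The input ranges over a compact polytope $U\subset\R^m$ with nonempty interior. The region of interest $S\subset\R^n$ is compact and has the origin in its interior. Given smooth basis functions $g_1,\dots,g_r$ vanishing at the origin, write
\[
V_c(x)=\sum_{i=1}^r c_ig_i(x),\qquad \dot V_c(x,u)=\nabla V_c(x)\cdot f(x,u).
\]
Note that $\dot V_c(x,u)$ is linear in $c$ and affine in $u$. The function $V_c$ is a \emph{CLF} if
\begin{equation}\label{eq:clf}
V_c(x)>0\quad\text{and}\quad \min_{u\in U}\dot V_c(x,u)<0\qquad\text{for all }x\in S\setminus\{0\}.
\end{equation}
The verifier either accepts $c$ or returns a state violating~\eqref{eq:clf}. It may choose this state adversarially, knowing the past. As in~\cite{rs17}, the search space is an open box $C\subset\R^r$ with $\Vol(C)\le\gamma\Delta^r$, where $\gamma$ is the volume of the unit ball.

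For a probability measure $\nu$ on $\R^m$, the \emph{halfspace depth}~\cite{tukey} is defined by
\[
\dep(u;\nu)=\inf\{\nu(H): H\ni u\text{ a closed halfspace}\},\qquad \dep(\nu)=\sup_u\dep(u;\nu).
\]
We put $\gap(u;\nu)=\dep(\nu)-\dep(u;\nu)$. The centerpoint theorem~\cite{rado} gives $\dep(\nu)\ge1/(m+1)$, with equality for the uniform measure on $m+1$ affinely independent points. The depth is at least $1/e$ for log-concave measures~\cite{lv}, at least $1/2$ for centrally symmetric ones, and $1$ for a point mass.

We use three standard facts.
\begin{itemize}
\item[(F1)] \emph{Uniform convergence}~\cite{talagrand}. With probability at least $1-\alpha$, the empirical measure $\hat\nu$ of $O((m+\ln(1/\alpha))/\epsilon^2)$ independent samples from $\nu$ satisfies $|\hat\nu(H)-\nu(H)|\le\epsilon/10$ for all halfspaces $H$.
\item[(F2)] \emph{Borell's inequality}~\cite{borell}. There is an absolute constant $\Gamma\ge1$ such that $\E\exp\big(|z|/(\Gamma\,\E|z|)\big)\le2$ for every nonzero affine function $z$ and every log-concave probability density.
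\item[(F3)] \emph{Gaussian quadrature}~\cite[Ch.~9]{schmudgen}. Let $L$ be a linear functional on univariate polynomials of degree at most $2K$, with $L(q^2)>0$ for all $q\neq0$ of degree at most $K$. On polynomials of degree at most $2K-1$, $L$ is a combination, with positive weights, of evaluations at $K$ distinct real nodes.
\end{itemize}

\section{Algorithmic Learning Framework}

A \emph{demonstrator} assigns to each state $x$ an unknown probability measure $\D_x$ on $U$. Each query at $x$ returns a fresh independent sample from $\D_x$. Its error probability with respect to $c$ is
\[
\err(c,x)=\D_x\{u:\dot V_c(x,u)\ge0\}.
\]

\begin{definition}[Problem Statement]
An instance is \emph{$(\delta,\epsilon)$-compatible}, for $\delta,\epsilon>0$, if $C$ contains a ball $\B$ of radius $\delta$ such that, for all $c\in\B$ and $x\in S\setminus\{0\}$,
\[
V_c(x)>0\qquad\text{and}\qquad \err(c,x)\le\dep(\D_x)-\epsilon .
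\]
The learner knows $\delta$ and $\epsilon$, and must find a CLF.
\end{definition}

Every member of $\B$ is a CLF, because its error probability is below $1$. The volume argument of~\cite{rs17} guarantees success when the demonstrator is deterministic and never wrong for any member of $\B$. That is the case $\epsilon=1$. Here neither the right nor the wrong answers need to be concentrated anywhere.

\subsection{Demonstrator: Choosing and Auditing an Input}

Fix a $(\delta,\epsilon)$-compatible instance and a state $x\in S\setminus\{0\}$.

\begin{lemma}\label{lem:deep}
If $\gap(u;\D_x)<\epsilon$, then $\dot V_c(x,u)<0$ for all $c\in\B$.
\end{lemma}
\begin{proof}
Otherwise $\{u':\dot V_c(x,u')\ge0\}$ contains $u$ and is a closed halfspace or all of $\R^m$. Hence $\dep(u;\D_x)\le\err(c,x)\le\dep(\D_x)-\epsilon$.
\end{proof}

A \emph{batch} consists of the $O(m/\epsilon^2)$ demonstrations at $x$ required by (F1) for $\alpha=2^{-20}$. It is \emph{accurate} if the conclusion of (F1) holds. An accurate batch estimates every gap to within $\epsilon/5$.

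To \emph{choose} an input, draw a batch and take a point $u$ of maximum empirical depth. This point lies in the convex hull of the batch, so $u\in U$.

To \emph{audit $u$ at level $k$}, draw up to $k$ further batches. A batch with empirical measure $\hat\nu$ votes yes if $\gap(u;\hat\nu)\le\epsilon/2$. Let $Y_i$ be the fraction of yes votes among the first $i$. The audit stops and fails at the first $i\le k$ with
\[
Y_i<\tfrac12+\tfrac14\,i^{-1/4},
\]
and passes if there is no such $i$. The falling threshold, an idea also used in~\cite{gm}, makes failed audits cheap.

\begin{lemma}\label{lem:audit}
Choose $u$ and audit it at a level $k\ge1$ that may depend on $u$.
\begin{enumerate}
\item Given any $u$ with $\gap(u;\D_x)\ge\epsilon$, the audit passes with probability at most $e^{-k}$.
\item Overall, the audit passes with probability at least $1/2$.
\item The expected number of votes, counted only when the audit fails, is bounded by an absolute constant.
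\end{enumerate}
\end{lemma}
\begin{proof}
Given $u$, the votes are independent, each being yes with the same probability $\pi$.

1) Accurate batches vote no, so $\pi\le2^{-20}$. Passing needs at least $k/2$ yes votes. This has probability at most $2^k\pi^{k/2}\le e^{-k}$.

2) If the batch that produced $u$ is accurate, then $\gap(u;\D_x)\le\epsilon/5$, and accurate batches vote yes. Failure at step $i$ needs more than $i/4$ no votes, which has probability at most $2^i2^{-5i}$. The audit therefore passes with probability at least $(1-2^{-20})(1-1/15)$.

3) Suppose the audit fails at step $i\ge2$. It did not fail at $h=\lfloor i/2\rfloor\ge i/3$, so
\[
Y_h-Y_i>\tfrac14(2^{1/4}-1)\,i^{-1/4}>i^{-1/4}/25 .
\]
Thus $Y_h-\pi$ or $\pi-Y_i$ exceeds $i^{-1/4}/50$. By Hoeffding's inequality this has probability at most $2e^{-\sqrt i/3750}$, whatever $\pi$ is. Finally, $\sum_i i\,e^{-\sqrt i/3750}<\infty$.
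\end{proof}

\subsection{Learner: Finding a Candidate}

The learner keeps two objects. The first is a log-concave weight $w$ on $C$, initially $w=1$. Cuts change the weight of a candidate but never eliminate it.

The second decides how carefully each cut is audited. It is an origin-symmetric polytope $G$ in the $(r+1)$-dimensional space of affine functions on $\R^r$. Let $C$ have center $o$ and half side lengths $\Delta_1,\dots,\Delta_r$. Initially $G$ is the Minkowski sum of segments
\[
G_0=\sum_{i=0}^r[-\zeta_i,\zeta_i],\qquad \zeta_0=1,\quad \zeta_i(c)=(c_i-o_i)/\Delta_i .
\]
Cuts that pass their audit enlarge $G$, and cuts that fail shrink it. Directions in which many cuts have failed are then audited more strictly.

Put $\eta=1/(128\Gamma^2)$ and $\psi(z)=\max(z,2z)$. Iteration $j$ has five steps.
\begin{enumerate}
\item Let $\mu_j$ be the probability measure on $C$ with density proportional to $w$. Submit its centroid $\bar c_j$ to the verifier. Stop if it is accepted, and otherwise receive a counterexample $x_j$.
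\item If $V_{\bar c_j}(x_j)\le0$, define $a\in\R^r$ by $a\cdot c=-V_c(x_j)$. Otherwise choose an input $u_j$ at $x_j$ and define $a\cdot c=\dot V_c(x_j,u_j)$. In both cases $a\cdot\bar c_j\ge0$.
\item Let $\hat a=a/\|a\|$, or any unit vector if $a=0$. The \emph{cut} is the affine function
\[
z_j(c)=\lambda_j\big(\hat a\cdot(c-\bar c_j)+\delta/2\big),
\]
where $\lambda_j>0$ is such that $\E_{\mu_j}|z_j|=\eta$.
\item Compute
\[
y_j=\frac{\Vol(G+[-z_j,z_j])}{\Vol(G)}\ge1,\qquad k_j=\lceil\ln y_j\rceil+3 .
\]
If $V_{\bar c_j}(x_j)\le0$, keep the cut. Otherwise keep it exactly when $u_j$ passes an audit at level $k_j$.
\item If the cut is kept, set $w\leftarrow w\,e^{-\psi(z_j)}$ and $G\leftarrow G+[-z_j,z_j]$. If it is discarded, set
\[
G\leftarrow\Big(G+\frac{z_j}{2y_j}\Big)\cap\Big(G-\frac{z_j}{2y_j}\Big).
\]
\end{enumerate}
Since $\psi$ is convex, $w$ stays log-concave. Also $\lambda_j\delta/2=\E_{\mu_j}z_j\le\eta$, so $\lambda_j\le1/\delta$. We write $z_+$ and $z_-$ for positive and negative parts, so that $\psi(z)=z+z_+=2z_+-z_-$.

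\begin{lemma}\label{lem:mass}
Each kept cut multiplies $\int_Cw$ by at most $1-\eta/4$.
\end{lemma}
\begin{proof}
Write $z=z_j$ and take expectations under $\mu_j$. Since $\E z\ge0$, we have $\E\psi(z)\ge\E z_+\ge\eta/2$. Taylor's theorem gives
\[
e^{-\psi(z)}\le1-\psi(z)+2z^2e^{2|z|}.
\]
Put $X=|z|/(\Gamma\eta)$. Then $2|z|\le X/2$ and $X^2\le8e^{X/2}$, so the last term is at most $16\Gamma^2\eta^2e^X$. By (F2), its mean is at most $32\Gamma^2\eta^2=\eta/4$.
\end{proof}

The next lemma is deterministic. Its first part will show that the audits are strict enough, and its second part that they are short on average.

\begin{lemma}\label{lem:body}
Suppose $J$ cuts have been formed, and let $A$ index the kept ones. Then, for every $c\in C$,
\begin{equation}\label{eq:budget}
\sum_{j=1}^J\frac{|z_j(c)|}{y_j}\le2(r+1)+3\sum_{j\in A}|z_j(c)| .
\end{equation}
Moreover, $\sum_{j\in A}\ln y_j=O(J+T)$.
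\end{lemma}
\begin{proof}
Give an affine function $\zeta$ the coordinates $(\zeta(o),\delta\nabla\zeta)\in\R^{r+1}$.

We first show that a discarded cut leaves at least half the volume of $G$. Let $P$ be the volume of the orthogonal projection of $G$ along $z_j$. Adding $[-z_j,z_j]$ lengthens each chord parallel to $z_j$ by $2\|z_j\|$. Hence $2\|z_j\|P=(y_j-1)\Vol(G)$. Discarding shortens each such chord by at most $\|z_j\|/y_j$, so it loses volume at most $\|z_j\|P/y_j\le\Vol(G)/2$. In particular, $G$ is always a symmetric convex body, and the final $G$ satisfies
\begin{equation}\label{eq:vol}
\Vol(G)\ge2^{-J}\Vol(G_0)\prod_{j\in A}y_j .
\end{equation}

Now consider $h=\max_{\zeta\in G}\zeta(c)\ge0$. Initially $h\le r+1$. A kept cut raises $h$ by $|z_j(c)|$. After a discarded cut, every $\zeta$ in the new body has both $\zeta\pm z_j/(2y_j)$ in the old body. Thus $h$ falls by at least $|z_j(c)|/(2y_j)$, and
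\[
\sum_{j\notin A}\frac{|z_j(c)|}{2y_j}\le r+1+\sum_{j\in A}|z_j(c)| .
\]
Since $y_j\ge1$, this gives~\eqref{eq:budget}.

Finally, let $\rho=\prod_i(\Delta_i/\delta)$. Each factor is at least $1$ because $\B\subseteq C$, and $\rho\le(\Delta/\delta)^r$ because $\gamma\le2^r$. We have $\Vol(G_0)=2^{r+1}/\rho$. Discarding only shrinks $G$, so
\[
G\subseteq G_0+\sum_{j\in A}[-z_j,z_j].
\]
The volume of this sum of segments is $2^{r+1}$ times the sum of the absolute determinants of all $(r+1)$-subsets of its generators~\cite{shephard}. There are at most $2^{J+r+1}$ subsets. Each generator has $\|\delta\nabla\zeta\|\le1$ and $|\zeta(o)|\le2r\rho$, using $\lambda_j\le1/\delta$ and $\|\bar c_j-o\|\le r\rho\delta$. Expansion along the first coordinate and Hadamard's inequality bound each determinant by $2r(r+1)\rho$. Together with~\eqref{eq:vol}, this yields
\[
\prod_{j\in A}y_j\le2^{2J+r+2}\,r(r+1)\,\rho^2 .
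\]
Take logarithms, noting that $T\ge r\ln2$ and $T\ge\ln\rho$.
\end{proof}

\subsection{Termination}

\begin{theorem}\label{thm:main}
On every $(\delta,\epsilon)$-compatible instance, the learner above stops with probability one and returns a CLF. In expectation it uses
\[
O\Big(r\ln\frac{2\Delta}{\delta}\Big)\ \text{iterations}\qquad\text{and}\qquad
O\Big(\frac{m}{\epsilon^2}\,r\ln\frac{2\Delta}{\delta}\Big)\ \text{demonstrations}.
\]
The implied constants are absolute.
\end{theorem}
\begin{proof}
The learner stops only when the verifier accepts, so any output is a CLF. Truncate the run after a fixed number of iterations, which makes all expectations below finite. Our bounds will not depend on this number, so the theorem follows by monotone convergence. Let $J$ and $A$ be as in Lemma~\ref{lem:body}. Let $\B'$ be the ball concentric with $\B$ of radius $\delta/2$.

\emph{The solutions keep their weight.} Suppose the vector $a$ of step 2 satisfies $a\cdot c<0$ on $\B$. For $c\in\B'$ we have $c+\frac\delta2\hat a\in\B$, so
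\[
\hat a\cdot c+\delta/2<0\le\hat a\cdot\bar c_j ,
\]
and $z_j(c)<0$. This applies when $V_{\bar c_j}(x_j)\le0$. By Lemma~\ref{lem:deep}, it also applies when $\gap(u_j;\D_{x_j})<\epsilon$.

Fix $c\in\B'$ and condition on everything before the audit of iteration $j$. If $z_j(c)>0$, the cut must come from an input with gap at least $\epsilon$. By Lemma~\ref{lem:audit}(1), it is kept with probability at most $e^{-k_j}\le1/(9y_j)$. Put $P_\pm=\E\sum_{j\in A}z_j(c)_\pm$. Summing over $j$ and using~\eqref{eq:budget},
\[
9P_+\le\E\sum_{j=1}^J\frac{|z_j(c)|}{y_j}\le2(r+1)+3P_++3P_- .
\]
The final weight therefore satisfies
\begin{equation}\label{eq:weight}
\E[-\ln w(c)]=2P_+-P_-\le r+1\qquad(c\in\B').
\end{equation}

\emph{Iterations.} By Lemma~\ref{lem:mass} and Jensen's inequality,
\[
\ln\Vol(C)-\frac\eta4|A|\ \ge\ \ln\int_{\B'}w\ \ge\ \ln\Vol(\B')+\frac1{\Vol(\B')}\int_{\B'}\ln w .
\]
Take expectations and use~\eqref{eq:weight} and $\ln(\Vol(C)/\Vol(\B'))\le T$. This gives $\E|A|\le(4/\eta)(T+r+1)=O(T)$. Given the past, each counterexample leads to a kept cut with probability at least $1/2$, by Lemma~\ref{lem:audit}(2). Hence $\E J\le2\,\E|A|=O(T)$.

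\emph{Demonstrations.} Choosing inputs takes at most $J$ batches. Failed audits take $O(\E J)$ batches in expectation, by Lemma~\ref{lem:audit}(3). Passed audits take at most $\sum_{j\in A}(\ln y_j+4)=O(J+T)$ batches, by Lemma~\ref{lem:body}. The expected total is $O(T)$ batches of size $O(m/\epsilon^2)$.
\end{proof}

The polytope $G$ can have exponentially many facets. If a logarithmic factor in demonstrations is acceptable, Lemma~\ref{lem:deep} and known results give a much simpler learner.

\begin{theorem}\label{thm:mve}
Let $0<\alpha<1$. Run the inscribed ellipsoid learner of~\cite{rs17}, replacing each demonstration by a deepest point of $O((m+\ln(6T/\alpha))/\epsilon^2)$ demonstrations. On a $(\delta,\epsilon)$-compatible instance, it returns a CLF within $6T$ iterations with probability at least $1-\alpha$.
\end{theorem}
\begin{proof}
By (F1), the samples of the first $\lfloor6T\rfloor$ iterations are all accurate with probability at least $1-\alpha$. The inputs then have gap at most $\epsilon/5$, so no point of $\B$ is removed. A cut through the center of the maximum volume inscribed ellipsoid of a convex body leaves a body whose inscribed ellipsoids have at most $0.845$ times that volume~\cite{khachiyan}. After $j$ counterexamples we thus have $\delta^r\le0.845^j\Delta^r$. Hence $j\le6r\ln(\Delta/\delta)\le6T-4$.
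\end{proof}

For fixed $m$, a deepest point can be computed in polynomial time~\cite{chan}. This version therefore adds only polynomial work to an iteration of~\cite{rs17}.

\section{Lower Bounds}

In this section $U$ is fixed, and
\[
n=r,\quad S=[-1,1]^r,\quad g_i(x)=x_i^2/2,\quad C=(-1,1)^r,\quad \Delta=\sqrt r .
\]
A \emph{$p$-instance} is one in which $C$ contains a ball of radius $\delta$ of CLFs with $\err(c,x)\le p$ at every state $x\ne0$. For $p=1/(m+1)-\epsilon$, every $p$-instance is $(\delta,\epsilon)$-compatible.

\subsection{Encoding Constraints in a Plant}

Fix affine functions $\ell_0,\dots,\ell_m$ on $\R^m$ and an integer $B\ge1$ with
\begin{equation}\label{eq:ell}
\textstyle\sum_i\ell_i\ge3\quad\text{and}\quad|\ell_i|\le B\qquad\text{on }U .
\end{equation}
Our demonstrators will be wrong only inside one of the sets $\{\ell_i>0\}$ at each state. The \emph{simplex choice} fixes affinely independent $v_0,\dots,v_m\in U$ and takes $\ell_i$ to be three times the $i$th barycentric coordinate. Then $\ell_i(v_k)=0$ for $k\ne i$.

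A \emph{test} is an affine map $a:U\to\R^r$. It \emph{refutes} $c$ if $a(u)\cdot c>0$ for all $u\in U$. It is \emph{benign} for a ball $\B$, with index $i$, if $a(u)\cdot c\le0$ whenever $c\in\B$, $u\in U$ and $\ell_i(u)\le0$. Given tests $a_e$ and smooth functions $\beta_e$ that are nonnegative on $[-1,1]$, define the control affine plant
\begin{equation}\label{eq:plant}
\dot x_k=-x_k+x_k\Big(\prod_{l\ne k}x_l^2\Big)\sum_e\beta_e(x_1)\,a_{e,k}(u),\qquad k=1,\dots,r .
\end{equation}
With $\Pi(x)=\prod_lx_l^2$, it satisfies
\begin{equation}\label{eq:vdot}
\dot V_c(x,u)=-2V_c(x)+\Pi(x)\sum_e\beta_e(x_1)\,a_e(u)\cdot c .
\end{equation}
Write $\sigma(c)=\sum_kc_k$. For $c\ge0$ and $x\in S$ we have $\Pi(x)\sigma(c)\le2V_c(x)\le\sigma(c)$.

We want tests that together refute every candidate, although each is benign for almost every member of a large family of balls. They are built from polynomials with separated peaks.

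\begin{lemma}\label{lem:peaks}
There is $K=K(m,B)$ with the following property. For every $L$ as in (F3), there are sums of squares $\phi_0,\dots,\phi_m,\chi$ of degree at most $2K$ such that $L(\phi_i)=1$, $L(\chi)\le1/B$, and every $t\in\R$ has an index $i$ with $\sum_{k\ne i}\phi_k(t)\le\chi(t)$.
\end{lemma}
\begin{proof}
Choose an integer $M$ with $2(m+1)4^{-M}\le1/B$. Put $N=2M+1$ and $K=8^{3m+3}N$, and take the nodes given by (F3).

\emph{Disjoint annuli.} We find $t_*\in\R$, radii $\rho_0>\dots>\rho_{m+1}>0$, and sets $I_0,\dots,I_m$ of $N$ nodes each, such that
\begin{equation}\label{eq:annuli}
2\rho_{i+1}\le|t-t_*|\le\rho_i/2\qquad(t\in I_i).
\end{equation}
Let $Z_0$ contain every $N$th node in increasing order. Given $Z_h$, split its convex hull into eight equal intervals, and let $Z_{h+1}$ be the part of $Z_h$ in a most populated one. Then $|Z_{3m+2}|\ge8$. Pick $t_*\in Z_{3m+2}$.

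For $h\le3m+2$, let $t_h$ be a point of $Z_h$ farthest from $t_*$, at distance $d_h>0$. Then
\[
d_{h+1}\le\diam Z_{h+1}\le\tfrac18\diam Z_h\le d_h/4 .
\]
Two of $t_{3i},t_{3i+1},t_{3i+2}$ lie on the same side of $t_*$. The closed interval between them contains at least $N$ nodes, at distances from $t_*$ in $[d_{3i+2},d_{3i}]$. Let $I_i$ consist of $N$ of these. Then~\eqref{eq:annuli} holds with $\rho_i=2d_{3i}$ for $i\le m$ and $\rho_{m+1}=d_{3m+2}/2$.

\emph{The polynomials.} Let $W_i$ have degree $K-N$ and vanish at the nodes outside $I_i$. Put
\[
\phi_i=W_i^2\,(t-t_*)^{2M},\qquad
\chi_i=W_i^2\Big(\rho_{i+1}^{2M}+\frac{(t-t_*)^{4M}}{\rho_i^{2M}}\Big),\qquad \chi=\sum_i\chi_i ,
\]
scaling $W_i$ so that $L(\phi_i)=1$. All degrees are at most $2K-2$. By~\eqref{eq:annuli}, $\chi_i\le2\cdot4^{-M}\phi_i$ at every node, so $L(\chi)\le1/B$. Moreover, $\phi_i(t)\le\chi_i(t)$ unless $\rho_{i+1}<|t-t_*|<\rho_i$. For a given $t$, this exception occurs for at most one $i$.
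\end{proof}

\begin{lemma}\label{lem:tests}
There are $\kappa_0>0$ and $r_0$, depending only on $m$ and $B$, such that the following holds for $r\ge r_0$ and $\delta\le r^{-4}$. There are finitely many tests and a random ball $\B_\omega\subset(0,1)^r$ of radius $\delta$ such that:
\begin{enumerate}
\item every nonzero $c\ge0$ is refuted by one of the tests;
\item each test is benign for $\B_\omega$ except with probability at most $\theta=e^{-\kappa_0T}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $K$ from Lemma~\ref{lem:peaks}. Form $s=\lfloor r/(2K+1)\rfloor$ disjoint blocks of coordinates $c_{b,0},\dots,c_{b,2K}$. Block $b$ defines a linear functional on polynomials by $L_b^c(t^k)=c_{b,k}$.

Let $\omega$ be uniform on $[1/2,1]^s$. The center of $\B_\omega$ has $c_{b,k}=\omega_b^k/2$, and its remaining coordinates equal $1/2$. For large $r_0$ the ball lies in $(0,1)^r$, and $1/4\le\sigma\le r$ on it. Let $\|q\|_1$ be the sum of the absolute coefficients of a polynomial $q$. This norm is submultiplicative. For $c'\in\B_\omega$ and $\deg q\le2K$,
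\begin{equation}\label{eq:near}
|L_b^{c'}(q)-q(\omega_b)/2|\le\delta\|q\|_1 .
\end{equation}

Put $\tau=4((m+1)B+1)\delta$. For each $c\ge0$ with $\sigma(c)=1$, we construct a test that refutes $c$ and satisfies (2). Refutation is an open, scale-invariant condition, so finitely many of these tests suffice by compactness.

\emph{Case 1: some block $b$ has $L_b^c(q^2)\ge\tau\|q\|_1^2$ for all $q$ of degree at most $K$.} Apply Lemma~\ref{lem:peaks} to $L_b^c$, and define
\[
h_u=\sum_i\ell_i(u)\phi_i-B\chi,\qquad a(u)\cdot c'=L_b^{c'}(h_u)-\sigma(c').
\]
By~\eqref{eq:ell}, $a(u)\cdot c\ge3-1-1>0$. Every sum of squares $\phi$ of degree at most $2K$ has $\|\phi\|_1\le L_b^c(\phi)/\tau$. Hence $\delta\|h_u\|_1\le1/4$.

Given $\omega$, let $i$ be the index that Lemma~\ref{lem:peaks} assigns to $t=\omega_b$. If $\ell_i(u)\le0$, then $h_u(\omega_b)\le0$. By~\eqref{eq:near}, $a(u)\cdot c'\le1/4-\sigma(c')\le0$ on $\B_\omega$. So this test is benign for every $\omega$.

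\emph{Case 2: every block $b$ has a polynomial $q_b$ of degree at most $K$ with $\|q_b\|_1=1$ and $L_b^c(q_b^2)<\tau$.} Use the constant test
\[
a\cdot c'=s\tau\,\sigma(c')-\sum_bL_b^{c'}(q_b^2),
\]
which refutes $c$. By~\eqref{eq:near}, $a\cdot c'\le2r^2\tau-\frac12\sum_bq_b(\omega_b)^2$ on $\B_\omega$. The test is therefore benign unless $|q_b(\omega_b)|<\xi:=2r\sqrt\tau$ for every $b$.

Suppose $\{t\in[1/2,1]:|q_b(t)|<\xi\}$ has length $\lambda>0$. Greedy selection finds $K+1$ points in it at mutual distances at least $\lambda/(3K)$. Lagrange interpolation at these points gives
\[
1=\|q_b\|_1\le(K+1)\,\xi\,(6K/\lambda)^K ,
\]
so $\lambda\le12K\xi^{1/K}$. By independence, the test fails to be benign with probability at most $(24K\xi^{1/K})^s$.

Since $\delta\le r^{-4}$, we have $\xi=O(\delta^{1/4})$. For large $r_0$, the probability is thus at most $\delta^{s/(5K)}$. We also have $s\ge r/(4K+2)$ and $T\le2r\ln(1/\delta)$, which proves (2).
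\end{proof}

\subsection{Query Complexity}

A learner may now be any randomized procedure. It may submit any $c\in\R^r$ to the verifier, and it may evaluate $f_0,\dots,f_m$ or query the demonstrator at any state. It has no other access to the plant, and it succeeds when the verifier accepts. This model includes the learner of~\cite{rs17} and those of Theorems~\ref{thm:main} and~\ref{thm:mve}.

\begin{theorem}\label{thm:lower}
For each class below there are $\kappa>0$ and $r_0$ such that, for $r\ge r_0$ and $\delta\le r^{-4}$, a learner that succeeds with probability at least $1/2$ throughout the class needs the stated worst-case budget. The constants depend only on $U$, and in (1) also on $\nu$ and $p$.
\begin{enumerate}
\item Let $\nu$ be a probability measure on $U$ and $\dep(\nu)<p<1$. If $\nu$ has finite support, $p=\dep(\nu)<1$ is also allowed. On $p$-instances with $\D_x=\nu$ for all $x$, the learner needs a total of $e^{\kappa T}$ verifier calls and evaluations, however many demonstrations it uses.
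\item Let $0<\epsilon\le1/(m+1)$ and $p=1/(m+1)-\epsilon$. On $p$-instances, it needs either a total of $e^{\kappa T}$ verifier calls and evaluations, or $\kappa T/\epsilon^2$ demonstrations.
\item On $0$-instances with a deterministic demonstrator, it needs $\kappa T$ verifier calls, for any finite budget of other queries.
\end{enumerate}
\end{theorem}
\begin{proof}
Given functions satisfying~\eqref{eq:ell}, take the tests $a_1,\dots,a_E$ of Lemma~\ref{lem:tests}. By compactness, there is $\varrho>0$ such that every $c>0$ has a test $e(c)$ with $\min_ua_{e(c)}(u)\cdot c\ge\varrho\,\sigma(c)$.

Take $R\ge E$ disjoint closed intervals in $(1/2,1)$, called \emph{slots}, and assign each test its own slot. Let $\beta_e\ge0$ be smooth, supported in the slot of $e$, and equal to $4/\varrho$ at its midpoint $\xi_e$. The plant for $\omega$ is~\eqref{eq:plant}, summed over the tests that are benign for $\B_\omega$.

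At most one test is active at any state $x\neq0$. Let $i(\omega,x)$ be a fixed index with which it is benign, or $0$ if no test is active. By~\eqref{eq:vdot},
\begin{equation}\label{eq:good}
\ell_{i(\omega,x)}(u)\le0\quad\Longrightarrow\quad\dot V_c(x,u)<0\ \text{ for all }c\in\B_\omega .
\end{equation}

If a candidate has some $c_k\le0$, the verifier returns the $k$th unit vector for the least such $k$. If $c>0$ and $e=e(c)$ is benign, it returns $(\xi_e,1,\dots,1)$. This is a counterexample, since there $\dot V_c\ge-\sigma(c)+4\xi_e^2\sigma(c)\ge0$ for all $u$. In the remaining case it gives any correct answer.

A verifier call with $c>0$ \emph{touches} the test $e(c)$. An evaluation at $x$ touches the test whose slot contains $x_1$, if any. In the \emph{reference run}, verifier calls and evaluations are answered as if all tests were benign. With the same demonstrations, the true and reference runs agree until a non-benign test is touched, and success requires such a touch. If the reference run is independent of $\omega$ and has at most $Q$ verifier calls and evaluations, such a touch has probability at most $Q\theta$.

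1) Every $u\in U$ lies in an open halfspace of $\nu$-measure at most $p$. To see this, slightly enlarge a closed halfspace containing $u$ of measure below $p$, or of measure at most $p$ when the support is finite. By Helly's theorem, applied to their complements in $U$, some $m+1$ of these halfspaces $\{\ell_i>0\}$ cover $U$.

The compact convex set $\{(\ell_0(u),\dots,\ell_m(u)):u\in U\}$ then misses the nonpositive orthant. By strict separation, we can multiply the $\ell_i$ by nonnegative constants so that~\eqref{eq:ell} holds, while still $\nu\{\ell_i>0\}\le p$. By~\eqref{eq:good}, the demonstrator $\D_x=\nu$ gives a $p$-instance for every $\omega$. It does not depend on $\omega$, so $Q\theta\ge1/2$.

2) Use the simplex choice. Let $\D_x$ put mass $p$ on $v_{i(\omega,x)}$ and mass $(1-p)/m$ on each other $v_k$. By~\eqref{eq:good}, this is a $p$-instance. Compare it with the uniform measure on $v_0,\dots,v_m$. The likelihood ratio of one demonstration has conditional second moment
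\[
(m+1)\Big(p^2+\frac{(1-p)^2}{m}\Big)=1+\frac{(m+1)^2\epsilon^2}{m}\le e^{2(m+1)\epsilon^2}.
\]
With at most $D$ demonstrations, the likelihood ratio $\Lambda$ of the reference run thus has $\E\Lambda^2\le e^{2(m+1)\epsilon^2D}$. Here the expectation is over $\omega$ and the reference run with uniform demonstrations. Let $F$ be the event that this run touches a non-benign test. By Cauchy--Schwarz,
\[
\tfrac14\le(\E[\Lambda\mathbf 1_F])^2\le e^{2(m+1)\epsilon^2D}\,Q\theta .
\]
If $Q\le e^{\kappa_0T/2}$, this forces $2(m+1)\epsilon^2D\ge\kappa_0T/2-\ln4$.

3) Use the simplex choice again. The demonstrator returns $v_1$ when $x_1$ is in the slot of a benign test with index $0$, and $v_0$ otherwise. It is never wrong for $\B_\omega$. Assign the tests to uniformly random distinct slots, independently of $\omega$, and let $Q$ now count only verifier calls.

Modify the reference run so that a slot is treated as empty, by plant and demonstrator, until the verifier has returned its midpoint. Given $\omega$ and the history of this run, the tests not yet returned are placed uniformly among the other slots. Each evaluation or demonstration falls in one of their slots with probability at most $E/(R-E)$. For large $R$, the probability that this ever happens is at most $1/4$.

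Outside that event, the true run agrees with the modified one until a verifier call touches a non-benign test. For fixed slots and fixed randomness of the learner, the modified run depends on $\omega$ through at most one bit per returned slot. Over all $\omega$, its verifier calls can therefore touch at most $Q2^Q$ tests. Hence $1/2\le1/4+Q2^Q\theta$, so $Q=\Omega(T)$.
\end{proof}

By Markov's inequality, parts (2) and (3) show that both expected counts of Theorem~\ref{thm:main} are optimal for fixed $U$ in this range of $r$ and $\delta$. Part (1) is tight up to the constant in the exponent. Indeed, a maximal $\delta$-separated set of possible centers of $\B$ has at most $(2\Delta/\delta)^r=e^T$ points, and one of them lies in $\B$.

\subsection{Explicit Polynomial Plants}

The barrier at $1/(m+1)$ remains when the learner can read the plant.

\begin{theorem}\label{thm:np}
Let $U$ be rational. Suppose a randomized algorithm, given a plant as explicit polynomials with rational coefficients and access to a verifier and demonstrator, finds a CLF $V_c$ with probability at least $2/3$ on every $\frac1{m+1}$-instance. If its running time is polynomial in the input length and $1/\delta$, then $\mathsf{NP}=\mathsf{RP}$.
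\end{theorem}
\begin{proof}
A label cover instance is a bipartite graph on $N\ge2$ vertices with a map $\pi_{bb'}:\Sigma\to\Sigma$ for each edge $(b,b')$. A labeling satisfies the edge if $\pi_{bb'}$ sends the label of $b$ to that of $b'$. For a fixed alphabet $\Sigma$ depending on $m$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $1/m^2$ fraction of the edges~\cite{almss,raz}.

Use coordinates $c_{b\alpha}$ for vertices $b$ and labels $\alpha$, so that $r=N|\Sigma|$. Make the simplex choice with rational $v_i$, and put $\delta=1/(64(m+1)Br)$. Take all tests for which $a(u)\cdot c$ has one of the forms
\[
2\sigma(c)-4N\sum_\alpha c_{b\alpha},\qquad
16r\,(c_{b\alpha}-c_{b'\pi_{bb'}(\alpha)})-\sigma(c),\qquad
\sum_{i=0}^m\ell_i(u)\,k_i\,c_{b\alpha_i}-\sigma(c).
\]
In the third form, $\alpha_0,\dots,\alpha_m$ are distinct and each $k_i\in[0,8r]$ is a multiple of $h=1/((m+1)B)$. The number $E$ of tests is polynomial.

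\emph{A satisfying labeling gives a ball.} Center a ball $\B$ of radius $\delta$ at the point with $c_{b\alpha}=1/2+2\delta$ if $\alpha$ is the label of $b$, and $c_{b\alpha}=2\delta$ otherwise. On $\B$ we have $1\le\sigma\le N$, and the first two forms are nonpositive. In the third, let $i$ be the index for which $\alpha_i$ is the label of $b$, or any index if there is none. If $\ell_i(u)\le0$, the form is at most $24(m+1)Br\delta-1<0$. So all tests are benign for $\B$.

\emph{A surviving candidate gives a labeling.} Say that $c>0$ \emph{survives} if $\min_ua(u)\cdot c<\sigma(c)$ for every test. This can be checked in polynomial time. Scale a survivor so that $\sigma(c)=1$, and let the list of $b$ be $\{\alpha:c_{b\alpha}\ge1/(8r)\}$.

By the first form, each vertex $b$ has a label $\alpha$ with $c_{b\alpha}>1/(4r)$. By the second, $\pi_{bb'}(\alpha)$ is then in the list of $b'$ for every edge $(b,b')$. No list contains $m+1$ labels. Otherwise we could choose the $k_i$ with $|k_ic_{b\alpha_i}-1|\le h$, making the third form at least $3-1-1=1$ for all $u$. Random labels from the lists thus satisfy each edge with probability at least $1/m^2$.

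\emph{The reduction.} Use the plant~\eqref{eq:plant} with all the tests, and with
\[
\beta_e(t)=6\big(1-(t-\xi_e)^2/4\big)^M,\qquad\xi_e=\tfrac12+\tfrac e{2E}.
\]
For $t\in[-1,1]$, every $e$ except one nearest to $t$ has $0\le\beta_e(t)\le6\exp(-M/(64E^2))$. For a polynomially large $M$, these terms contribute at most $\sigma(c)/2$ in absolute value to the sum in~\eqref{eq:vdot}, for all $c\ge0$. The plant has polynomial size.

If the label cover instance is satisfiable, then at each state $\dot V_c\le-V_c$ for all $c\in\B$ and all but at most one of $v_0,\dots,v_m$. The uniform demonstrator on these points therefore gives a $\frac1{m+1}$-instance. If $c>0$ fails to survive because of test $e$, then at $(\xi_e,1,\dots,1)$ we have $\dot V_c\ge-\sigma(c)+\frac14\cdot\frac{11}2\sigma(c)>0$ for all $u$. Candidates with a nonpositive coordinate fail at a unit vector.

So every CLF survives, and we can simulate the verifier until a survivor appears. Run the algorithm for its time bound, and answer ``satisfiable'' exactly when it submits or outputs a survivor. This decides the label cover problem with one-sided error.
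\end{proof}

\section{Related Work}

\paragraph{Synthesis of Lyapunov Functions from Counterexamples} The framework, the parameters $\Delta$ and $\delta$, and the bound~\eqref{eq:old} are due to Ravanbakhsh and Sankaranarayanan~\cite{rs17,rs19}. Chen et al.~\cite{chen} and Hsieh et al.~\cite{hsieh} use cutting planes to learn Lyapunov functions for hybrid and black-box systems. They certify a given closed loop, so no input has to be chosen and no demonstrator is involved.

\paragraph{Cutting-Plane Methods} With correct cuts, $O(T)$ iterations follow from the inequalities of Gr\"unbaum~\cite{grunbaum} or Khachiyan~\cite{khachiyan}, and this order is optimal for abstract separation oracles~\cite{ny}. Theorem~\ref{thm:lower}(3) extends the optimality to learners that can also probe the plant and the demonstrator. Obozov and Gasnikov~\cite{og} give an optimal method with quadratic work per iteration. They handle additive light-tailed noise using batches that grow with the inverse square of the accuracy and the logarithm of the number of iterations. In Theorem~\ref{thm:main}, the ratio of the demonstration bound to the iteration bound depends on neither $r$ nor $\delta$.

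\paragraph{Learning from Faulty Feedback} Querying the centroid of a log-concave weight in order to survive corruption is due to Paes Leme, Podimata and Schneider~\cite{pps}. The closest analysis to ours is that of Alon, Moran and Moran~\cite{amm}, who learn rankings with a hinge penalty and apply Jensen's inequality over the target region. We use both devices. In their model, each false counterexample costs a number of rounds proportional to the dimension. The audits and Lemma~\ref{lem:body} are what let us afford a constant error rate. For general adaptive procedures, the logarithmic cost of repeating noisy queries cannot be avoided~\cite{frpu}. The volume of $G$ plays a role like that of the determinant in online row sampling~\cite{cmp}, with absolute values in place of squares. Deep points are a classical tool in robust statistics~\cite{tukey}, and Helly-type thresholds are familiar from Byzantine vector agreement~\cite{mhvg}.

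\paragraph{Lower Bound Techniques} Placing the solutions near moment curves is suggested by the neighborliness of cyclic polytopes~\cite{gale}. The first step of Lemma~\ref{lem:peaks} is an elementary one-dimensional version of the decomposition into annuli of Grigor'yan, Netrusov and Yau~\cite{gny}. Decoding short lists, as in Theorem~\ref{thm:np}, is standard in reductions from label cover.

\section{Conclusion and Future Work}

For fixed $m$ and $\epsilon$, a demonstrator whose independent errors stay $\epsilon$ below the halfspace depth costs only a constant factor more queries than a perfect one. Above the depth, the worst-case query complexity is that of exhaustive search, up to a constant in the exponent. We do not know whether the counts of Theorem~\ref{thm:main} can be reached in polynomial time, or what their best dependence on $m$ is. Our constants are large and have not been optimized. Relaxed verifiers that return moment matrices instead of states, and errors that persist when a query is repeated, also remain to be treated.

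\end{document}
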